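\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxruled,lined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\the\numexpr0\relax\ignorespaces
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!| #1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Dynamic Regret against All Nonexpansive Dynamics}
\author{Claude}
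\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The path-length of a comparator sequence charges for every movement, including movement that follows a fixed rule. A learner that is given a nonexpansive map $\Phi$ is known to pay only for the deviation $P_\Phi=\sum_t\|u_{t+1}-\Phi(u_t)\|$. We show that $\Phi$ does not have to be given. One deterministic algorithm, a sum of kernelized static-regret learners using $\tO(dt)$ operations in round $t$, has dynamic regret $\tO(d\sqrt{T(1+P_\Phi)})$ simultaneously for \emph{all} nonexpansive maps on $\R^d$, linear or not. Thus there is no curse of dimensionality, although this class of maps has metric entropy exponential in $d$. Without computational constraints the factor $d$ improves to $\sqrt d$. The minimax regret against all nonexpansive orbits is therefore $\tilde\Theta(\sqrt{dT})$, the same as against orbits of linear isometries. When the comparator is a linear observation of a hidden state of arbitrary, even infinite, dimension, the efficient algorithm has regret $\tO(T^{2/3}(1+P_\Phi)^{1/3})$, and we prove that this is optimal. Finally, strong convexity improves none of the exponents of $T$ and $P_\Phi$ once the dimension of the state is at least logarithmic in $T$.
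\end{abstract}

\section{Introduction}

In \emph{Online Convex Optimization} (OCO), a learner picks a point $w_t$ from a closed convex set $\W\subseteq\R^d$ in each round $t$. It then sees a convex loss $\ell_t$, whose subgradients have norm at most $G$. Its \emph{dynamic regret} \cite{HW01,Zin03} against comparators $u_1,\dots,u_T\in\W$ is
\[
R_T(u_1,\dots,u_T)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u_t)\big).
\]
Write $M=\max_t\|u_t\|$. In terms of the \emph{path-length} $P_T=\sum_{t<T}\|u_{t+1}-u_t\|$, the best possible guarantee is $G\sqrt{(M^2+MP_T)T}$ up to logarithmic factors \cite{ZLZ18,JC22,JROC25}.

The path-length treats every movement as a surprise. A point rotating at constant speed has $P_T=\Theta(T)$, so the guarantee says nothing about it, even though it is perfectly predictable. Hall and Willett \cite{HW15} therefore proposed to measure the comparator against a dynamical model $\Phi:\R^d\to\R^d$:
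\[
P_\Phi=\sum_{t<T}\|u_{t+1}-\Phi(u_t)\|.
\]
The model is required to be \emph{nonexpansive}, that is, $\|\Phi(x)-\Phi(y)\|\le\|x-y\|$. Examples are rotations, projected gradient steps with a small enough step size on a smooth convex function, proximal maps, sampled gradient flows of convex-concave games, and autonomous ReLU networks whose weight matrices have norm at most one. If $\Phi$ is known, the optimal regret is of order $\sqrt{T(1+P_\Phi)}$ \cite{ZLZ18}.

Usually $\Phi$ is not known, and learning it looks hopeless in high dimension. An $\varepsilon$-cover of the nonexpansive maps on the unit ball has $\exp(\Theta(\varepsilon^{-d}))$ elements. Aggregating over such a cover gives regret of order $T^{1-1/(2d+2)}$, even when $P_\Phi=0$. We show that this obstacle is only apparent: nonexpansive \emph{maps} are very complex, but their \emph{trajectories} are not.

\paragraph{Contributions.}
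We start from the observation of Jacobsen, Rudi, Orabona and Cesa-Bianchi \cite{JROC25} that dynamic regret is static regret in a reproducing kernel Hilbert space (RKHS) of functions of time. They design one translation-invariant kernel for the path-length. We let the trajectory of the unknown system be the feature map. The resulting kernel is nearly translation invariant, and we show that one algorithm competes with all such kernels. With $G=M=1$, our results are as follows.
\begin{itemize}
\item An efficient algorithm has regret $\mathcal O(d\sqrt{T(1+P_\Phi)}\,\ln T)$ for every comparator sequence and every nonexpansive $\Phi$ (Theorem~\ref{thm:main}). It needs no knowledge of $\Phi$, $P_\Phi$, $M$ or $T$, and it works on unbounded domains.
\item The same algorithm has regret $\tO(T^{2/3}(1+P_\Phi)^{1/3})$ when the comparator is an observation of a hidden nonexpansive system. The bound does not involve the dimension of the system, a spectral gap or an observability condition (Theorem~\ref{thm:hidden}). This rate is optimal (Theorem~\ref{thm:lower}).
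\item A computationally unbounded learner has regret $\tO(\sqrt{dT(1+P_\Phi)})$. For $P_\Phi=\mathcal O(1)$ this matches a lower bound that uses only linear isometries (Theorem~\ref{thm:sharp} and Proposition~\ref{prop:lower}).
\item For $d\gtrsim\ln T$, every learner has regret $\tilde\Omega(\min\{T,d^{1/4}\sqrt{T(1+P_\Phi)}\})$, even with the squared loss (Theorem~\ref{thm:lower}). So curvature does not lead to fast rates, and not knowing $\Phi$ multiplies the cost of drift by a power of $d$.
\end{itemize}
To our knowledge, these are the first dynamic regret bounds for the full class of nonexpansive dynamics whose exponent of $T$ does not deteriorate with the dimension.

\paragraph{Related Works.}
Hall and Willett \cite{HW15} treat a given model, and finite or parametric families of models by aggregation. Zhang, Lu and Zhou \cite{ZLZ18} obtain the optimal rate for a given model. Reductions of dynamic to static regret were developed with dictionaries in \cite{ZCP23}, with weighted norms in \cite{JO24}, and with kernels in \cite{JROC25}. Our algorithm has the form of the sparse coding method of \cite{ZCP23}, where Fourier and wavelet dictionaries are considered, and it adds parameter-free learners as in \cite{Cut19}. Using past gradients as features is familiar from optimistic learning \cite{RS13}, and betting on statistical tests from defensive forecasting \cite{VTS05}. What is new is that these simple linear features suffice for every nonlinear nonexpansive system. For curved losses, the path-length rate $T^{1/3}P_T^{2/3}$ is due to \cite{BW21}. Recent work sharpens the dependence on the dimension, treats general domains, and covers higher-order differences \cite{WYY26,WZZ26,LWZ26}. In these works the measure of variation is fixed in advance.

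A separate literature predicts the outputs of an unknown system by spectral filtering. It covers several classes of linear systems \cite{HLSZZ18,MH25,RAH26}. Its extension to nonlinear systems \cite{DBH25,GSFH26} has rates governed by the spectral gap and conditioning of a linear observer. Our bounds involve no such quantity, and our losses are arbitrary and need not be generated by the system.

Qualitatively, it is classical that nonexpansive orbits behave like linear ones. Precompact orbits become isometric in the limit \cite{DS73}, and bounded orbits in Hilbert space satisfy a mean ergodic theorem \cite{Bai75}. McGoff and Nobel \cite{MN20} relate zero entropy of a family of dynamical models to vanishing correlation with noise. Theorem~\ref{thm:ergodic} is a non-asymptotic statement of this kind. Its proof averages over shifts, as in van der Corput's inequality.

\section{Preliminaries}

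\paragraph{Notations.}
We write $[T]=\{1,\dots,T\}$ and assume $T\ge2$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $\tO$ hides logarithmic factors. Norms of vectors are Euclidean or Hilbert norms. For operators, $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ are the operator and Hilbert--Schmidt norms, and $\ip{A,B}=\tr(A^*B)$. A \emph{dyadic interval} is a set $\{a,\dots,a+n-1\}$ in which $n$ is a power of two and $a$ is a positive multiple of $n$. Every finite interval of positive integers is a disjoint union of dyadic intervals, with at most two of each length. By Kirszbraun's theorem \cite{Kir34}, a nonexpansive map defined on a subset of a Hilbert space extends to the whole space.

\paragraph{Kernelized Static Regret.}
A \emph{feature map} is a function $\phi:[T]\to\cH$ into a real Hilbert space. Its kernel is $\kappa(s,t)=\ip{\phi(s),\phi(t)}$. If $u_t=U\phi(t)$ for a bounded linear map $U:\cH\to\R^d$, then
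\begin{equation}\label{eq:cs}
\Big|\sum_{t}\ip{g_t,u_t}\Big|\le\|U\|_\HS\,\Big\|\sum_t g_t\otimes\phi(t)\Big\|_\HS .
\end{equation}
For a \emph{known} feature map, running a parameter-free learner on the gradients $g_t\otimes\phi(t)$ gives dynamic regret $\tO\big(G\|U\|_\HS\sqrt{\sum_t\kappa(t,t)}\big)$ \cite{JROC25}.

\paragraph{Parameter-free Learning.}
We use the Krichevsky--Trofimov (KT) learner of Orabona and P\'al \cite{OP16}. Given an initial wealth $\epsilon>0$ and gradients $\gamma_1,\gamma_2,\dots$ in the unit ball of a Hilbert space, it plays
$\theta_i=-\frac1i\big(\epsilon-\sum_{j<i}\ip{\gamma_j,\theta_j}\big)\sum_{j<i}\gamma_j$.
They prove that, for all $n$ and all $\theta$,
\begin{equation}\label{eq:kt}
\sum_{i=1}^n\ip{\gamma_i,\theta_i-\theta}\le\epsilon+\|\theta\|\sqrt{n\ln\big(1+24n^2\|\theta\|^2/\epsilon^2\big)} .
\end{equation}

\section{A Reduction to White Gradients}\label{sec:redux}

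We first show that the learner may behave as if the gradients were noise, in the following limited sense. We set $g_t=0$ for $t\le0$.

\begin{definition}
Let $\sigma\ge1$. A sequence $g_1,\dots,g_T$ in the unit ball of $\R^d$ is \emph{$\sigma$-white} if, for every interval $J\subseteq[T]$, every $\omega\in\R$ and every $j\ge1$,
\[
\text{(W1)}\quad\Big\|\sum_{t\in J}g_te^{i\omega t}\Big\|\le\sigma\sqrt{|J|},
\qquad\qquad
\text{(W2)}\quad\Big|\sum_{t\in J}\ip{g_t,g_{t-j}}\Big|\le\sigma\sqrt{|J|}.
\]
\end{definition}

Algorithm~\ref{alg} assigns one KT learner to each of a discrete set of these tests. If the gradients fail a test badly, the corresponding learner earns enough to pay for the resulting regret. A frequency learner is the reduction of \cite{JROC25} with the kernel $\cos\omega(s-t)$ restricted to an interval. A lag learner uses a past gradient as its only feature.

\begin{algorithm}[t]
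\textbf{Input:} domain $\W$, gradient bound $G$.\\
For each dyadic interval $I=\{a,\dots,a+n-1\}$, the following KT learners are active during $I$, each with initial wealth $\epsilon_I=1/(20a^4)$:\\
\quad for $\omega\in\{2\pi l/(8n):0\le l<8n\}$, a learner on $\R^{d\times2}$ with $F_t\theta=\theta\,(\cos\omega t,\sin\omega t)^\top$;\\
\quad for $j\in[2a]$, a learner on $\R$ with $F_t\theta=\theta\,g_{t-j}$.\\
\For{$t=1,2,\dots$}{
Let $v_t$ be the sum of $F_t\theta_t$ over all active learners, where $\theta_t$ is the learner's current output\\
Play the projection $w_t$ of $v_t$ onto $\W$, and observe $\nabla_t\in\partial\ell_t(w_t)$\\
Set $\nu_t=(v_t-w_t)/\|v_t-w_t\|$, or $\nu_t=0$ if $v_t=w_t$\\
Set $g_t=(\nabla_t+\|\nabla_t\|\nu_t)/(2G)$, and send $F_t^*g_t$ to each active learner
}
\caption{Betting on frequencies and lags}\label{alg}
\end{algorithm}

In round $t$ there are $\mathcal O(t)$ active frequency learners and $\mathcal O(t\ln(2t))$ active lag learners. The round takes $\mathcal O(t(d+\ln t))$ arithmetic operations and one projection, which is essentially the cost of running the single kernel of \cite{JROC25}. The proof of the following theorem is in Appendix~\ref{app:redux}.

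\begin{theorem}[Dynamic Regret via White Gradients]\label{thm:redux}
Let $u_1,\dots,u_T\in\W$ and $\lambda\ge0$. Suppose that $|\sum_t\ip{g_t,u_t}|\le\lambda\sigma$ for every $\sigma\ge1$ and every $\sigma$-white sequence $g$. Then, on every loss sequence, Algorithm~\ref{alg} guarantees
\[
R_T(u_1,\dots,u_T)\le2G+CG\lambda\sqrt{\ln(T+\lambda)} .
\]
\end{theorem}

By \eqref{eq:cs}, the feature map now appears only in the analysis. It may depend on the comparator and on the losses.

\begin{example}[All translation-invariant kernels]\label{ex:ti}
Suppose $\kappa(s,t)=\int e^{i\omega(s-t)}dQ(\omega)$ for a finite measure $Q$. By (W1),
\[
\Big\|\sum_tg_t\otimes\phi(t)\Big\|_\HS^2=\int\Big\|\sum_tg_te^{i\omega t}\Big\|^2dQ(\omega)\le\sigma^2T\kappa(1,1).
\]
So Algorithm~\ref{alg} has regret $2G+\tO(G\|U\|_\HS\sqrt{\kappa(1,1)T})$ for all such kernels at once. This includes the kernel designed for the path-length in \cite{JROC25}.
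\end{example}

\section{Nonexpansive Dynamics}\label{sec:dyn}

It is essential that the kernel can be chosen in hindsight.

\begin{example}[One kernel is not enough]
Fix an invertible kernel matrix $K\in\R^{T\times T}$, and let $u_t=(\cos\omega t,\sin\omega t)$. The least $\|U\|_\HS^2$ with $u_t=U\phi(t)$ is $\sum_{s,t}(K^{-1})_{st}\cos\omega(s-t)$. Its average over $\omega=2\pi l/T$, $l\in[T]$, is $\tr K^{-1}\ge T^2/\tr K$. Hence the single-kernel bound $\|U\|_\HS\sqrt{\tr K}$ is at least $T$ for some rotation of the plane.
\end{example}

Under a translation-invariant kernel, the distance between two features is unchanged when both are advanced by one step. We only ask that it does not grow much.

\begin{definition}
The \emph{expansion} $\cE(\phi)$ of a feature map is the least value of $\sum_{t<T}\xi_t$ over all $\xi_t\ge0$ such that
\begin{equation}\label{eq:exp}
\|\phi(s+1)-\phi(t+1)\|^2\le\|\phi(s)-\phi(t)\|^2+\xi_s+\xi_t\qquad\text{for all }s,t<T.
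\end{equation}
\end{definition}

Suppose that $\phi(t)=z_t$ lies in the unit ball. Taking $\xi_t=2$ shows that $\cE(\phi)\le2T$. Let $\Phi$ be nonexpansive, and put $p_t=\|z_{t+1}-\Phi(z_t)\|$ and $P_\Phi(z)=\sum_{t<T}p_t$. Then
\begin{equation}\label{eq:tri}
\|z_{s+1}-z_{t+1}\|\le\|z_s-z_t\|+p_s+p_t .
\end{equation}
All distances are at most $2$, so \eqref{eq:exp} holds with $\xi_t=4p_t$. Therefore
\begin{equation}\label{eq:EP}
\cE(\phi)\le\min\{4P_\Phi(z),\,2T\}.
\end{equation}

The next inequality is the core of the paper. It says that white sequences are nearly uncorrelated with every trajectory of small expansion. The proof is in Appendix~\ref{app:dyn}.

\begin{theorem}\label{thm:ergodic}
Let $g$ be $\sigma$-white. Let $\phi$ take values in the unit ball of a Hilbert space, and let $k$ be the dimension of the span of its values. Then
\[
\Big\|\sum_{t=1}^Tg_t\otimes\phi(t)\Big\|_\HS\le C\sigma\min\Big\{\sqrt{kT(1+\cE(\phi))\ln T},\ \ T^{2/3}(1+\cE(\phi))^{1/3}\Big\}.
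\]
\end{theorem}

Here is the idea. Squared distances are bounded, and they are almost monotone along each diagonal of the distance matrix. So each diagonal of the centered kernel matrix $K$ has small total variation. We compare $K$ with its average over $n$ shifts along the diagonal, for $n=1,2,4,\dots$. An average over order $T$ shifts is controlled as in Example~\ref{ex:ti}. Doubling $n$ costs an inner product between a matrix of local correlations of $g$ and the difference of $K$ and its shift. That difference has at most $k$ positive eigenvalues, which together with (W1) gives the first bound. An entrywise estimate using (W2) gives the second. At no point is the map $\Phi$ approximated.

\begin{theorem}[All Nonexpansive Dynamics]\label{thm:main}
For every $T\ge2$, every loss sequence, every $u_1,\dots,u_T\in\W$ and every nonexpansive $\Phi:\R^d\to\R^d$, Algorithm~\ref{alg} guarantees
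\[
R_T(u_1,\dots,u_T)\le2G+CG\,k\sqrt{(M^2+MP_\Phi)\,T}\;\ln(T+M),
\]
where $M=\max_t\|u_t\|$ and $k\le d$ is the dimension of the span of $u_1,\dots,u_T$.
\end{theorem}
\begin{proof}
If $M=0$, use Theorem~\ref{thm:redux} with $\lambda=0$. Otherwise let $\cH$ be the span of the comparators, let $\phi(t)=u_t/M$, and let $U$ be multiplication by $M$, so that $\|U\|_\HS=M\sqrt k$. By \eqref{eq:cs} and Theorem~\ref{thm:ergodic}, Theorem~\ref{thm:redux} applies with $\lambda=CMk\sqrt{T(1+\cE(\phi))\ln T}$. By \eqref{eq:EP}, $\cE(\phi)\le\min\{4P_\Phi/M,2T\}$. Since also $k\le T$, we have $\ln(T+\lambda)\le C\ln(T+M)$.
\end{proof}

As a statistical illustration, suppose we observe $y_t=u_t+\zeta_t$, where $u$ is a fixed orbit of a nonexpansive map in the unit ball $\W$ and $\zeta_t$ is bounded martingale noise. With $\ell_t(w)=\frac12\|w-y_t\|^2$, the expected regret equals $\frac12\sum_t\E\|w_t-u_t\|^2$. So every such system can be forecast with mean squared error $\tO(d/\sqrt T)$.

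\subsection{Hidden States}

The comparator may show only part of the state of the system, in which case it need not evolve autonomously itself. Combining \eqref{eq:cs} with Theorems~\ref{thm:redux} and~\ref{thm:ergodic} gives the following.

\begin{theorem}\label{thm:hidden}
Let $\phi$ take values in the unit ball of any Hilbert space, let $k$ be the dimension of the span of its values, and let $u_t=U\phi(t)\in\W$. With $L=\ln(T+\|U\|_\HS)$, Algorithm~\ref{alg} guarantees
\[
R_T(u_1,\dots,u_T)\le2G+CG\|U\|_\HS\sqrt L\,\min\Big\{\sqrt{kT(1+\cE(\phi))\ln T},\ T^{2/3}(1+\cE(\phi))^{1/3}\Big\}.
\]
In particular, if $u_t=Uz_t$ with $\|z_t\|\le1$, then $R_T\le2G+\tO\big(G\|U\|_\HS\,T^{2/3}(1+P_\Phi(z))^{1/3}\big)$ for every nonexpansive $\Phi$.
\end{theorem}

Other feature maps cover nonlinear observations and other geometries.

\begin{example}[Nonlinear observations]
Let $u_t=f(z_t)$, where the coordinates of $f$ lie in the RKHS of a radial kernel $\psi(\|z-z'\|)$. Assume that $\psi$ is nonincreasing and $1$-Lipschitz with $\psi(0)=1$, as for the Gaussian and Laplace kernels. The canonical features of the states satisfy $\|\phi(s)-\phi(t)\|^2=2-2\psi(\|z_s-z_t\|)$, so \eqref{eq:tri} gives $\cE(\phi)\le2P_\Phi(z)$. Theorem~\ref{thm:hidden} applies with $\|U\|_\HS$ equal to the RKHS norm of $f$. The states need not be bounded.
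\end{example}

\begin{example}[Other norms]
Let $\W$ be the probability simplex, and let $\Phi$ be nonexpansive in $\ell_1$. Take $\phi(t)=(\mathbf 1_{[0,u_{t,i}]})_{i\le d}\in L^2([0,1])^d$, and let $U$ integrate each coordinate. Then $\|\phi(t)\|=1$, $\|U\|_\HS=\sqrt d$ and $\|\phi(s)-\phi(t)\|^2=\|u_s-u_t\|_1$. The regret is $\tO(G\sqrt d\,T^{2/3}(1+P_\Phi)^{1/3})$, with $P_\Phi$ measured in $\ell_1$.

No such result holds in $\ell_\infty$. Any sequence of distinct vertices of $\{\pm1\}^d$ is an orbit of an $\ell_\infty$-nonexpansive map, because the vertices are equidistant and Lipschitz functions extend coordinate by coordinate. When $d\ge1+\log_2T$, the first coordinate of such a sequence is arbitrary, which forces linear regret.
\end{example}

\section{Optimal Dependence on the Dimension}\label{sec:sharp}

Theorem~\ref{thm:main} pays $\sqrt d$ twice, once for $\|U\|_\HS$ and once in Theorem~\ref{thm:ergodic}. Only one of these factors is needed.

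\begin{theorem}\label{thm:sharp}
Let $\W$ be contained in the ball of radius $M$ around the origin, and let $T$ be known. There is a deterministic strategy such that, for every loss sequence, every $u_1,\dots,u_T\in\W$ and every nonexpansive $\Phi$,
\[
R_T(u_1,\dots,u_T)\le CG\sqrt{d\,(M^2+MP_\Phi)\,T}\;\ln^2T .
\]
\end{theorem}

The proof, in Appendix~\ref{app:sharp}, replaces the Hilbert--Schmidt norm by the nuclear norm and treats $d$ time intervals jointly. The strategy is obtained by backward induction and is not computationally efficient.

\begin{proposition}\label{prop:lower}
Let $\W$ be the unit ball, $G=1$ and $d\le T$. There are random linear losses on which every learner has expected regret at least $\frac12\sqrt{dT}$ against the best orbit of an orthogonal linear map.
\end{proposition}
\begin{proof}
Let $e_0,\dots,e_{d-1}$ be the standard basis, with indices modulo $d$. Take $\ell_t(w)=\varepsilon_t\ip{e_t,w}$ with independent random signs $\varepsilon_t$. For any signs $s_0,\dots,s_{d-1}$, the sequence $u_t=s_te_t$ is an orbit of the orthogonal map $s_ie_i\mapsto s_{i+1}e_{i+1}$. The learner's expected loss is zero. By Khintchine's inequality, the best choice of signs has expected loss at most $-d\sqrt{\lfloor T/d\rfloor/2}\le-\frac12\sqrt{dT}$.
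\end{proof}

For $d\le T$, the minimax regret against all nonexpansive orbits in the unit ball is therefore $\tilde\Theta(\sqrt{dT})$. Passing from linear isometries to arbitrary nonexpansive maps costs at most a factor $\mathcal O(\ln^2T)$.

\section{Curved Losses and Lower Bounds}\label{sec:lower}

For the ordinary path-length, strong convexity improves $\sqrt{TP_T}$ to $T^{1/3}P_T^{2/3}$ \cite{BW21}. For unknown nonexpansive dynamics there is no such improvement.

\begin{theorem}\label{thm:lower}
Let $T\ge C$ and $0\le P\le T$, and let $\W$ be the unit ball of $\R^d$. Each of the following statements holds for linear losses with $G=1$, and also for squared losses $\frac12\|w-y_t\|^2$ with $\|y_t\|\le2$.
\begin{enumerate}
\item[(a)] Let $d\ge70\ln T$. There is a joint distribution of losses, comparators and nonexpansive maps, with $P_\Phi\le P$, on which every learner has
\[
\E R_T\ge c\min\Big\{T,\ (d/\ln T)^{1/4}\sqrt{T(1+P)}\Big\}.
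\]
\item[(b)] Let $d=1$. There is a joint distribution of losses, states $z_t$ in the unit ball of a Euclidean space, and nonexpansive maps with $P_\Phi(z)\le P$, such that the following holds. If $u_t$ is the first coordinate of $z_t$, then every learner has
\[
\E R_T\ge c\,T^{2/3}(1+P)^{1/3}(\ln T)^{-1/6}.
\]
\end{enumerate}
\end{theorem}

Part (b) matches Theorem~\ref{thm:hidden} up to a factor $\mathcal O(\ln^{2/3}T)$. The construction, given in Appendix~\ref{app:lower}, uses a slowly shrinking rotation in $\mathcal O(\ln T)$ coordinates. It keeps all states well separated and shortens every distance slightly in each round. The remaining coordinates use this slack to follow the noise.

\section{Discussion}

The guarantee available for a known nonexpansive model can be obtained for all such models at once. The cost is a factor $\tO(d)$ for an efficient algorithm and $\tO(\sqrt d)$ in general. The reason is that every nonexpansive trajectory defines a kernel that is nearly translation invariant.

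Some questions remain open. We do not know whether the factor $\sqrt d$ can be attained in polynomial time. For large $P_\Phi$, our bounds place the exponent of $d$ in front of $\sqrt{TP_\Phi}$ only between $1/4$ and $1/2$. Our guarantees also depend on $G^2T$ and not on $\sum_t\|\nabla_t\|^2$. Finally, the dynamics here are time invariant. Some restriction of this kind is necessary, since arbitrary time-varying maps generate every sequence, but it would be useful to know which nonlinear systems with inputs admit similar bounds.

\appendix

\section{Proofs for Section~\ref{sec:redux} (A Reduction to White Gradients)}\label{app:redux}

\begin{proof}[Proof of Theorem~\ref{thm:redux}]
\textbf{Step 1. Removing the constraint.}
This step is the reduction of \cite{CO18}. Clearly $\|g_t\|\le1$. For $u\in\W$,
\[
2G\ip{g_t,v_t-u}=\ip{\nabla_t,w_t-u}+\big(\ip{\nabla_t,v_t-w_t}+\|\nabla_t\|\|v_t-w_t\|\big)+\|\nabla_t\|\ip{\nu_t,w_t-u}.
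\]
The second term is nonnegative by Cauchy--Schwarz. The third is nonnegative because $w_t$ is the projection of $v_t$. By convexity, $R_T\le2G\sum_t\ip{g_t,v_t-u_t}$.

\textbf{Step 2. The learners measure whiteness.}
For a learner whose interval $I$ is contained in $[T]$, let $S=\sum_{t\in I}F_t^*g_t$. Let $\Xi$ be the largest value of $\|S\|/\sqrt{|I|}$ among these learners. We claim that $g$ is $14(1+\Xi)$-white.

Fix a dyadic interval $I=\{a,\dots,a+n-1\}\subseteq[T]$, and put $p(\omega)=\sum_{j<n}g_{a+j}e^{ij\omega}$. For the learner with frequency $\omega$, we have $\|S\|=\|p(\omega)\|$. Bernstein's inequality, applied to the inner product of $p$ with each unit vector, gives $\sup\|p'\|\le n\sup\|p\|$. Modulo $2\pi$, every $\omega$ is within $\pi/(8n)$ of the grid. Hence $\sup\|p\|\le\Xi\sqrt n+\frac\pi8\sup\|p\|$, and so $\sup\|p\|\le2\Xi\sqrt n$.

The lag sum in (W2) over $I$ is at most $\Xi\sqrt n$ for $j\le2a$, and it vanishes for $j>2a$. An arbitrary interval $J\subseteq[T]$ splits into dyadic intervals, at most two of each length. The claim follows from $2\sum_{2^l\le|J|}2^{l/2}\le7\sqrt{|J|}$.

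With $\mu=14\lambda$, the hypothesis now gives $-\sum_t\ip{g_t,u_t}\le\mu(1+\Xi)$.

\textbf{Step 3. The best learner pays for $\Xi$.}
The quantity $\sum_t\ip{g_t,v_t}$ is the sum of the cumulative linear losses of all learners started by time $T$. At most $a$ dyadic intervals start at $a$, and each carries at most $10a$ learners. So the initial wealths sum to at most $\frac12\sum_aa^{-2}<1$.

Apply \eqref{eq:kt} with $\theta=0$ to every learner except one that attains $\Xi$. For that learner take $\theta=-\mu S/(\sqrt{|I|}\,\|S\|)$, or $\theta=0$ if $S=0$. Since $|I|\le T$ and $\epsilon_I\ge1/(20T^4)$,
\[
\sum_t\ip{g_t,v_t}\le1-\mu\Xi+\mu\sqrt{\ln(1+9600\,T^9\mu^2)} .
\]
Adding the bound from Step 2 cancels $\mu\Xi$, and Step 1 finishes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:dyn} (Nonexpansive Dynamics)}\label{app:dyn}

In this appendix and the next, sequences indexed by $[T]$ are extended \emph{periodically} to $\Z$. Let $\phi$ take values in the unit ball, and define
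\[
\bar\phi=\frac1T\sum_{t\in[T]}\phi(t),\qquad z_t=\phi(t)-\bar\phi,\qquad K^{(a)}=\big(\ip{z_{s+a},z_{t+a}}\big)_{s,t\in[T]},\qquad V=6(\cE(\phi)+4).
\]
Write $K=K^{(0)}$. Then $\tr K\le T$, and $K$ has rank at most $k$. For $1\le n\le T$, let $\cP_n$ be the partition of $[T]$ into consecutive \emph{blocks} of length $n$, the last of which may be shorter. Sums over $a<n$ start at $a=0$.

\subsection{The Kernel Is Nearly Translation Invariant}

\begin{lemma}\label{lem:diag}
Let $1\le n\le T$.
\begin{enumerate}
\item[(i)] For every $j$, $\ \sum_{t\in[T]}|(K-K^{(n)})_{t,t+j}|\le nV$.
\item[(ii)] There are numbers $\eta_I>0$, $I\in\cP_n$, with $\sum_I\eta_I\le8TV$ and $K-K^{(n)}\preceq\Lambda$. Here $\Lambda$ is the diagonal matrix with $\Lambda_{tt}=\eta_I$ for $t\in I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D_{st}=\|z_s-z_t\|^2\le4$. Take optimal $\xi_1,\dots,\xi_{T-1}$ in \eqref{eq:exp}, and set $\xi_T=4$. Then $D_{s+1,t+1}-D_{st}\le\xi_s+\xi_t$ for all $s,t$.

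Fix $j$. By periodicity, the increments $D_{t+1,t+1+j}-D_{t,t+j}$ sum to zero over $t\in[T]$. Their positive parts sum to at most $2(\cE(\phi)+4)$. So their absolute values sum to at most $4(\cE(\phi)+4)=2V/3$.

Since the $z_t$ sum to zero, $\frac1T\sum_{j\in[T]}D_{t,t+j}=K_{tt}+\frac1T\tr K$. Averaging the previous bound over $j$ gives $\sum_t|K_{t+1,t+1}-K_{tt}|\le2V/3$. The identity $K_{st}=\frac12(K_{ss}+K_{tt}-D_{st})$ now gives (i) for $n=1$. The general case follows from $K-K^{(n)}=\sum_{a<n}(K^{(a)}-K^{(a+1)})$.

For (ii), put $h_s=1+\sum_{t\in[T]}|(K-K^{(1)})_{st}|$. By (i), $\sum_{s\in[T]}h_s\le T+TV\le2TV$. By diagonal dominance, $K^{(a)}-K^{(a+1)}\preceq\diag\big((h_{t+a})_{t\in[T]}\big)$ for every $a$. So we may take $\eta_I=\max_{t\in I}\sum_{a<n}h_{t+a}$. The sets $I+\{0,\dots,n-1\}$ lie in $[2T]$ and cover each integer at most twice. Hence $\sum_I\eta_I\le4\sum_{s\in[T]}h_s\le8TV$.
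\end{proof}

\subsection{Proof of Theorem~\ref{thm:ergodic}}

We may assume $k\ge1$. By (W1), $\|\sum_tg_t\otimes\bar\phi\|_\HS\le\sigma\sqrt T$. It remains to bound $\|X_0\|_\HS$, where $X_a=\sum_{t\in[T]}g_t\otimes z_{t+a}$.

\textbf{Step 1. Averaging over shifts.}
Define
\[
Y_n=\frac1n\sum_{a<n}\|X_a\|_\HS^2,\qquad\Gamma_n=\Big(\sum_{a<n}\ip{g_{s-a},g_{t-a}}\Big)_{s,t\in[T]} .
\]
We have $\|X_{a+b}\|_\HS^2=\sum_{s,t}\ip{g_{s-a},g_{t-a}}K^{(b)}_{st}$. Therefore
\begin{equation}\label{eq:double}
Y_n=\frac1n\ip{\Gamma_n,K},\qquad Y_n-Y_{2n}=\frac1{2n}\ip{\Gamma_n,K-K^{(n)}} .
\end{equation}
Each $\Gamma_n$ is a sum of Gram matrices, so $0\preceq\Gamma_n\preceq\Gamma_T$ for $n\le T$. The matrix $\Gamma_T$ is circulant, with eigenvalues $\|\sum_{t\in[T]}g_te^{2\pi ilt/T}\|^2$ for $l\in[T]$. Since $\tr K\le T$,
\begin{equation}\label{eq:top}
Y_n\le\frac Tn\max_{l\in[T]}\Big\|\sum_{t\in[T]}g_te^{2\pi ilt/T}\Big\|^2\le\frac{\sigma^2T^2}{n}\qquad(n\le T).
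\end{equation}

\textbf{Step 2. The bound in terms of $k$.}
Fix $n\le T$ and $I\in\cP_n$, and let $\alpha\in\R^T$ be supported on $I$. Then
\[
\alpha^\top\Gamma_n\alpha=\sum_{a<n}\Big\|\sum_{t\in I}\alpha_tg_{t-a}\Big\|^2 .
\]
The indices $t-a$ lie in an integer interval $J\subseteq(-T,T]$ of length less than $2n$. This interval is the union of at most two pieces, each contained in one period. By (W1), $\|\sum_{t\in J}g_te^{i\omega t}\|^2\le2\sigma^2|J|\le4\sigma^2n$ for all $\omega$. Replace $g$ by $g\mathbf 1_J$, extend the sum to all $a\in\Z$, and apply Plancherel's theorem. This gives $\alpha^\top\Gamma_n\alpha\le4\sigma^2n\|\alpha\|^2$.

Take $\Lambda$ from Lemma~\ref{lem:diag}. For any $\alpha\in\R^T$, with restrictions $\alpha_I$ to the blocks,
\[
\|\Gamma_n^{1/2}\Lambda^{1/2}\alpha\|\le2\sigma\sqrt n\sum_I\sqrt{\eta_I}\,\|\alpha_I\|\le2\sigma\sqrt{8nTV}\,\|\alpha\| .
\]
So $A=\Lambda^{1/2}\Gamma_n\Lambda^{1/2}$ is positive semidefinite with $\|A\|_\op\le32\sigma^2nTV$.

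Let $B=\Lambda^{-1/2}(K-K^{(n)})\Lambda^{-1/2}$. Its eigenvalues are at most $1$, by Lemma~\ref{lem:diag}(ii). At most $k$ of them are positive, because $B\preceq\Lambda^{-1/2}K\Lambda^{-1/2}$ and the latter matrix has rank at most $k$. By \eqref{eq:double},
\[
Y_n-Y_{2n}=\frac{\ip{A,B}}{2n}\le\frac{k\|A\|_\op}{2n}\le16\sigma^2kTV .
\]
Let $n_*$ be the largest power of two not exceeding $T$. Sum over the powers of two $n<n_*$, and use \eqref{eq:top} for $n_*$:
\[
\|X_0\|_\HS^2=Y_1\le2\sigma^2T+16\sigma^2kTV\log_2T .
\]

\textbf{Step 3. The dimension-free bound.}
Let $s\ne t$ in $[T]$ and $n\le T$. As $a$ runs from $0$ to $n-1$, each of $s-a$ and $t-a$ wraps around at most once. So $(\Gamma_n)_{st}$ is a sum of at most three lag sums of the form (W2), and $|(\Gamma_n)_{st}|\le3\sigma\sqrt n$. Also $(\Gamma_n)_{tt}\le n$. Applying Lemma~\ref{lem:diag}(i) to each of the $T$ cyclic diagonals in \eqref{eq:double} gives
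\[
Y_n-Y_{2n}\le\tfrac12V\big(3\sigma T\sqrt n+n\big)\le2\sigma TV\sqrt n .
\]
For a power of two $r\le T$, summing over the powers of two $n<r$ and using \eqref{eq:top} yields
\[
Y_1\le5\sigma TV\sqrt r+\sigma^2T^2/r .
\]
If $V\le T$, let $r$ be the largest power of two not exceeding $(T/V)^{2/3}$. Then $Y_1\le7\sigma^2T^{4/3}V^{2/3}$. If $V>T$, the same bound follows from \eqref{eq:top} with $n=1$. Since $V\le24(1+\cE(\phi))$, the theorem follows.\qed

\section{Proofs for Section~\ref{sec:sharp} (Optimal Dependence on the Dimension)}\label{app:sharp}

By scaling, assume $G=M=1$. If $d>T$, the bound follows from $R_T\le2T$, so assume $d\le T$. We may also assume that $T$ is a power of two. Indeed, composing $\Phi$ with the projection onto $\W$ does not increase $P_\Phi$. We can then append zero losses and continue the comparator along its orbit.

Call $g_1,\dots,g_T$ a \emph{noise sequence} if it is a martingale difference sequence with values in the unit ball of $\R^d$, on a finite filtered probability space with trivial initial $\sigma$-field. We prove the following and then deduce Theorem~\ref{thm:sharp}.

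\begin{proposition}\label{prop:mart}
For every noise sequence, with probability at least $1-2/T$, all $u_1,\dots,u_T$ in the unit ball satisfy
\[
\sum_t\ip{g_t,u_t}\le C_0\sqrt{dT(1+\cE(u))}\,\ln^2T ,
\]
where $C_0$ is an absolute constant.
\end{proposition}

We use two standard inequalities.
\begin{itemize}
\item[(F1)] A sum of $n$ martingale differences in the unit ball of a Hilbert space has norm at least $x$ with probability at most $2e^{-x^2/(2n)}$ \cite{Pin94}.
\item[(F2)] Let $A_1,\dots,A_m$ be adapted Hermitian $d\times d$ matrices with $0\preceq A_j\preceq bI$. Then $\sum_jA_j\preceq2\sum_j\E_{j-1}A_j+bxI$ with probability at least $1-de^{-x}$.
\end{itemize}
For (F2), note that $\log\E_{j-1}e^{A_j/b}\preceq2\E_{j-1}A_j/b$. Lieb's inequality $\E\tr e^{H+X}\le\tr\exp(H+\log\E e^X)$ then makes $\tr\exp\big(\frac1b\sum_j(A_j-2\E_{j-1}A_j)\big)$ a supermartingale \cite{Tro11}, and Markov's inequality applies.

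\subsection{Filtering Noise on a Few Blocks}

Let $n\le T/2$ be a power of two. An \emph{$n$-filter} is a family of real $d\times d$ matrices $W_0,\dots,W_{n-1}$ with $\sum_aW_aW_a^\top\preceq I/n$. For a nonempty union $S$ of at most $d$ blocks of $\cP_n$, define the seminorm
\[
N_{n,S}(g)=\sup_W\Big(\sum_{t\in S}\Big\|\sum_{a<n}W_a^\top g_{t-a}\Big\|^2\Big)^{1/2},
\]
where the supremum is over $n$-filters. The matrix $\hat W(\omega)=\sum_aW_ae^{i\omega a}$ is the product of a block row of norm at most $n^{-1/2}$ and a block column of norm $\sqrt n$. So $\|\hat W(\omega)\|_\op\le1$, and Parseval's identity gives
\begin{equation}\label{eq:lip}
N_{n,S}(g)\le\|g\|_2:=\Big(\sum_{t\in[T]}\|g_t\|^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:blocks}
For every noise sequence, with probability at least $1-1/T$, we have $N_{n,S}(g)\le C\sqrt d\,\ln T$ for all such $n$ and $S$.
\end{lemma}
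\begin{proof}
\textbf{Step 1. The expectation for fixed $n$ and $S$.}
Let $\omega$ range over the $2n$ frequencies $\pi l/n$, $0\le l<2n$. For a block $J$, write $\hat g_J(\omega)=\sum_{t\in J}g_te^{i\omega t}$. Let $I^-$ be the block that cyclically precedes $I$. For $t\in I$, the output of the filter agrees with the cyclic convolution of length $2n$ applied to $g$ on $I^-\cup I$. Since $2n$ divides $T$, Parseval's identity gives
\[
\sum_{t\in I}\Big\|\sum_aW_a^\top g_{t-a}\Big\|^2\le\frac1{2n}\sum_\omega\big\|\hat W(\omega)^\top\big(\hat g_{I^-}(\omega)+\hat g_I(\omega)\big)\big\|^2 .
\]
Let $\mathcal S$ consist of the blocks in $S$ and their predecessors, so that $|\mathcal S|\le2d$. Put
\[
H_\omega=\sum_{J\in\mathcal S}\hat g_J(\omega)\hat g_J(\omega)^*,\qquad B_\omega=\overline{\hat W(\omega)}\,\hat W(\omega)^\top\succeq0 .
\]
Summing over the blocks in $S$ bounds the squared output by $\frac2n\sum_\omega\tr(B_\omega H_\omega)$. Moreover, $\sum_\omega B_\omega=2n\sum_aW_aW_a^\top\preceq2I$. Consequently,
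\begin{equation}\label{eq:dom}
H_\omega\preceq\Sigma\ \text{ for all }\omega\qquad\Longrightarrow\qquad N_{n,S}(g)^2\le\frac4n\tr\Sigma .
\end{equation}

Let $\Sigma_J$ be the conditional expectation of $\sum_{t\in J}g_tg_t^\top$ given the past before $J$. Then $\tr\Sigma_J\le n$. By the martingale property, $\Sigma_J$ is also the conditional expectation of $\hat g_J(\omega)\hat g_J(\omega)^*$, for every $\omega$.

Put $b=10n\ln T$. There are at most $2T$ pairs $(J,\omega)$. By (F1), all of them satisfy $\|\hat g_J(\omega)\|^2\le b$, except with probability $4T^{-4}$. For each $\omega$, apply (F2) with $x=5\ln T$ to the matrices $\hat g_J\hat g_J^*\,\mathbf 1\{\|\hat g_J\|^2\le b\}$, $J\in\mathcal S$, in time order. Except with total probability $4T^{-4}+dT^{-4}\le3T^{-3}$, the premise of \eqref{eq:dom} holds with
\[
\Sigma=2\sum_{J\in\mathcal S}\Sigma_J+50\,n\ln^2T\cdot I,\qquad\tr\Sigma\le4dn+50\,dn\ln^2T .
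\]
On the exceptional event, $N_{n,S}(g)\le\sqrt T$ by \eqref{eq:lip}. Hence $\E N_{n,S}(g)\le m_*:=C\sqrt d\ln T$ for \emph{every} noise sequence.

\textbf{Step 2. The tail.}
We use Marton's conditioning argument \cite{Mar86}. Suppose that the event $\{N_{n,S}(g)>2m_*+y\}$, with $y\ge0$, has probability $\delta>0$. Let $\mathbb Q$ be the law conditioned on this event, and let $\mu_t$ be the $\mathbb Q$-conditional mean of $g_t$ given the past.

By Pinsker's inequality, $\|\mu_t\|^2$ is at most twice the relative entropy of the one-step conditional law under $\mathbb Q$ with respect to the original one. The chain rule then gives $\E_{\mathbb Q}\|\mu\|_2^2\le2\ln(1/\delta)$. Under $\mathbb Q$, the sequence $(g_t-\mu_t)/2$ is a noise sequence. By Step 1 and \eqref{eq:lip},
\[
2m_*+y\le\E_{\mathbb Q}N_{n,S}(g)\le\E_{\mathbb Q}N_{n,S}(g-\mu)+\E_{\mathbb Q}\|\mu\|_2\le2m_*+\sqrt{2\ln(1/\delta)} .
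\]
So $\delta\le e^{-y^2/2}$. There are at most $T^{d+1}$ pairs $(n,S)$. A union bound with $y^2=2(d+2)\ln T$ finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mart}}

By Lemma~\ref{lem:blocks} and (F1), with probability at least $1-2/T$,
\begin{equation}\label{eq:good}
N:=\max_{n,S}N_{n,S}(g)\le C\sqrt d\ln T,\qquad\max_{l\in[T]}\Big\|\sum_{t\in[T]}g_te^{2\pi ilt/T}\Big\|^2\le10\,T\ln T .
\end{equation}
Fix such a $g$ and any $u$. We use the notation of Appendix~\ref{app:dyn} with $\phi(t)=u_t$. The mean $\bar\phi$ contributes at most $\sqrt{10T\ln T}$, so it remains to bound $\sum_t\ip{g_t,z_t}$.

\textbf{Step 1. A nuclear seminorm.}
For a periodic sequence $e$ in $\R^d$, let $X_a(e)=\sum_{t\in[T]}g_te_{t+a}^\top$ and
\[
\tn{e}_n=\tr\Big[\Big(\frac1n\sum_{a<n}X_a(e)X_a(e)^\top\Big)^{1/2}\Big].
\]
This is $n^{-1/2}$ times the nuclear norm of the block row $[X_0(e),\dots,X_{n-1}(e)]$. So it is a seminorm, and by duality
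\begin{equation}\label{eq:dual}
\tn{e}_n=\sup_W\sum_{t\in[T]}\Big\langle\sum_{a<n}W_a^\top g_{t-a},\,e_t\Big\rangle ,
\end{equation}
where the supremum is over $n$-filters. If $\|O\|_\op\le1$, then $X_a(Oe)=X_a(e)O^\top$, and hence $\tn{Oe}_n\le\tn{e}_n$. Write $z^{(n)}_t=z_{t+n}$. Concavity of $A\mapsto\tr A^{1/2}$ on positive semidefinite matrices gives
\begin{equation}\label{eq:conc}
\tn{z}_{2n}\ge\tfrac12\big(\tn{z}_n+\tn{z^{(n)}}_n\big).
\end{equation}
At the smallest scale, $\sum_t\ip{g_t,z_t}=\tr X_0(z)\le\tn{z}_1$. At the largest scale, the first inequality in \eqref{eq:top} and \eqref{eq:good} give $\tn{z}_T\le\sqrt{dY_T}\le\sqrt{10\,dT\ln T}$.

\textbf{Step 2. A linear model at each scale.}
Let $n\le T/2$ be a power of two. Let $Z$ and $Z'$ be the $d\times T$ matrices with columns $z_t$ and $z_{t+n}$. Lemma~\ref{lem:diag}(ii) says that $\|Z\alpha\|^2\le\|Z'\alpha\|^2+\|\Lambda^{1/2}\alpha\|^2$ for all $\alpha$. So $(Z'\alpha,\Lambda^{1/2}\alpha)\mapsto Z\alpha$ is a linear contraction on a subspace of $\R^{d+T}$. Extending it by zero on the orthogonal complement gives
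\[
Z=OZ'+Q\Lambda^{1/2},\qquad O\in\R^{d\times d},\quad Q\in\R^{d\times T},\quad\|O\|_\op\le1,\quad\|Q\|_\op\le1 .
\]
Put $e_t=z_t-Oz_{t+n}$, and let $e_I$ be the restriction of $e$ to a block $I$. Since $\|Q\|_\HS^2\le d$,
\[
\sum_{I\in\cP_n}\|e_I\|_2\le\Big(\sum_I\eta_I\Big)^{1/2}\|Q\|_\HS\le\sqrt{8dTV},\qquad\|e\|_2\le2\|z\|_2\le2\sqrt T .
\]

\textbf{Step 3. Grouping the blocks.}
As in \cite{CRT06}, sort the blocks by decreasing $\|e_I\|_2$. Let $S_1,S_2,\dots$ be the unions of consecutive groups of $d$ blocks in this order, where the last group may be smaller. Then $\|e_{S_{i+1}}\|_2\le d^{-1/2}\sum_{I\subseteq S_i}\|e_I\|_2$. By \eqref{eq:dual} and Cauchy--Schwarz,
\[
\tn{e}_n\le N\sum_i\|e_{S_i}\|_2\le N\big(2\sqrt T+\sqrt{8TV}\big)\le CN\sqrt{TV}.
\]
Since $z=Oz^{(n)}+e$, we have $\tn{z}_n\le\tn{z^{(n)}}_n+\tn{e}_n$. With \eqref{eq:conc}, this gives $\tn{z}_n-\tn{z}_{2n}\le\frac12\tn{e}_n$. Summing over $n=1,2,4,\dots,T/2$,
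\[
\sum_t\ip{g_t,z_t}\le\sqrt{10\,dT\ln T}+CN\sqrt{TV}\log_2T\le C\sqrt{dTV}\,\ln^2T .
\]
This proves the proposition.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

We use the usual minimax argument \cite{AABR09,FRS15}. Let $B(u)=2C_0\sqrt{dT(1+\cE(u))}\ln^2T$, and let $\mathcal G$ be a finite $1/T$-net contained in the unit ball. For $g_1,\dots,g_T\in\mathcal G$, define
\begin{align*}
\Psi_T(g_1,\dots,g_T)&=\sup_{u\in\W^T}\Big\{-\sum_t\ip{g_t,u_t}-B(u)\Big\},\\
\Psi_{t-1}(g_1,\dots,g_{t-1})&=\min_{w\in\W}\max_{g\in\mathcal G}\big\{\ip{g,w}+\Psi_t(g_1,\dots,g_{t-1},g)\big\}.
\end{align*}
The strategy rounds each observed subgradient to $\mathcal G$ and plays a minimizing $w$. Rounding changes the linearized regret by at most $2$. Telescoping gives $R_T(u)\le B(u)+\Psi_0+2$ for all $u$.

By the minimax theorem, $\Psi_{t-1}$ is the maximum over distributions $p$ on $\mathcal G$ of $\min_w\ip{\E_pg,w}+\E_p\Psi_t$. Draw each $g_t$ from a maximizing distribution. Since $\min_w\ip{\E_{t-1}g_t,w}\le\ip{\E_{t-1}g_t,u_t}$ for every $u_t\in\W$,
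\[
\Psi_0\le\E\sup_{u\in\W^T}\Big\{\sum_t\ip{\E_{t-1}g_t-g_t,u_t}-B(u)\Big\}.
\]
The sequence $(\E_{t-1}g_t-g_t)/2$ is a noise sequence. By Proposition~\ref{prop:mart}, the supremum is nonpositive with probability at least $1-2/T$. It is always at most $2T$. Hence $\Psi_0\le4$, and \eqref{eq:EP} completes the proof.\qed

\section{Proofs for Section~\ref{sec:lower} (Curved Losses and Lower Bounds)}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Both parts use one construction, with integer parameters $q,r\ge1$. Put
\[
\delta=\frac{1+P}{4T}\le\frac12,\qquad\beta^2=\min\Big\{\frac1{2r},\ \frac\delta{64}\sqrt{\frac{qr}{\ln T}}\Big\}.
\]

\textbf{Step 1. A shrinking rotation.}
Let $m=\lceil16\ln T\rceil$. There are frequencies $\omega_1,\dots,\omega_m$ with $\frac1m\sum_l\cos(\omega_lj)\le\frac12$ for all $j\in[T]$. Indeed, for independent uniform frequencies, each $j$ fails with probability at most $e^{-m/8}\le T^{-2}$ by Hoeffding's inequality. With $\rho=1-1/(4T)$, define
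\[
a_t=\frac{\rho^t}{2\sqrt m}\,(\cos\omega_lt,\ \sin\omega_lt)_{l\le m}\in\R^{2m}.
\]
Then $a_{t+1}=\rho Oa_t$ for an orthogonal matrix $O$, and $\frac38\le\|a_t\|\le\frac12$ for $t\in[T]$. For $s\ne t$ in $[T]$,
\[
\|a_s-a_t\|^2\ge\|a_s\|^2+\|a_t\|^2-\|a_s\|\|a_t\|\ge\|a_s\|\|a_t\|\ge\tfrac18 .
\]

\textbf{Step 2. A window of noise.}
Let $\zeta_t$, $t\in\Z$, be independent and uniform on $\{\pm q^{-1/2}\}^q$. Let $\tau_j=\max\{0,1-|j|/r\}$, and define
\[
b_t=\beta\,\big(\sqrt{\tau_j}\,\zeta_{t+j}\big)_{|j|<r}\in\R^{q(2r-1)}.
\]
Then $\|b_t\|^2=\beta^2r\le\frac12$ for all $t$. For $s<t$,
\[
\ip{b_{s+1},b_{t+1}}-\ip{b_s,b_t}=\beta^2\sum_{j=-r+1}^{r}(\tau_{j-1}-\tau_j)\ip{\zeta_{s+j},\zeta_{t+j}} .
\]
The right side is a sum of $2qr$ signs, each with weight $\beta^2/(qr)$. These signs are independent, because $\zeta_{t+j}$ does not appear in the terms with smaller $j$. By Hoeffding's inequality and a union bound, with probability at least $1-T^{-2}$,
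\begin{equation}\label{eq:slow}
|\ip{b_{s+1},b_{t+1}}-\ip{b_s,b_t}|\le4\beta^2\sqrt{\frac{\ln T}{qr}}\le\frac\delta{16}\qquad\text{for all }s\ne t\text{ in }[T].
\end{equation}

\textbf{Step 3. The map.}
The points $z_t=(a_t,b_t)$ are distinct and lie in the unit ball. For $t<T$, define $\Phi(z_t)=((1-\delta)Oa_t,\ b_{t+1})$. On the event \eqref{eq:slow}, for $s\ne t$,
\[
\|\Phi(z_s)-\Phi(z_t)\|^2-\|z_s-z_t\|^2\le-\delta\|a_s-a_t\|^2+\frac\delta8\le0 .
\]
By Kirszbraun's theorem, $\Phi$ extends to a nonexpansive map of the whole space. Also $\|z_{t+1}-\Phi(z_t)\|=(\rho-1+\delta)\|a_t\|\le P/(8T)$, so $P_\Phi(z)\le P$.

Outside the event \eqref{eq:slow}, replace $z$ and $\Phi$ by zero. This changes the expected regrets computed below by $\mathcal O(1/T)$.

\textbf{Step 4. The losses.}
For (a), take $r=1$ and $q=d-2m\ge d/2$, so that $u_t=z_t=(a_t,\beta\zeta_t)$.
\begin{itemize}
\item With $\ell_t(w)=-\ip{(0,\zeta_t),w}$, the learner has expected loss $0$ in each round, and the comparator has loss $-\beta$.
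\item With $\ell_t(w)=\frac12\|w-(a_t,\zeta_t)\|^2$, the learner has expected loss at least $\frac12$, and the comparator has loss $\frac12(1-\beta)^2$.
\end{itemize}
In both cases the expected regret is at least $\beta T/2$, which gives (a).

For (b), take $q=1$ and $r=\lceil(\sqrt{\ln T}/\delta)^{2/3}\rceil$. Then $\beta^2\ge1/(64r)$, so $\beta\ge c\,\delta^{1/3}(\ln T)^{-1/6}$. Order the coordinates of $z_t$ so that the first is the $j=0$ coordinate of $b_t$, namely $u_t=\beta\zeta_t$. With $\ell_t(w)=-\zeta_tw$ or $\ell_t(w)=\frac12(w-\zeta_t)^2$, the expected regret is again at least $\beta T/2$, which gives (b).
\end{proof}

\end{document}
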